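# How large must the errors be to make the principal eigenvector of a pairwise comparison matrix inefficient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal eigenvector of a consistent pairwise comparison matrix stays efficient after two errors of any size, but it may become inefficient after three. We ask how large the errors have to be. Fix the digraph that records which alternative is overrated against which, and let the number $n$ of alternatives grow. We show that the threshold for the largest error factor behaves in one of exactly four ways: it equals 1, it is asymptotic to $\kappa n$, it is asymptotic to $\kappa n^2$, or it is infinite. The cases are distinguished by subgraphs, and the constant of the quadratic case is given explicitly. For three errors the possible thresholds are $1$, $\sim n/2$, $\sim 4n^2$ and $\infty$. For every $n\ge4$ we also find all digraphs for which no errors can cause inefficiency.

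## 1 Introduction

Weights of alternatives are often derived from estimates of their ratios. The estimates form a pairwise comparison matrix (PCM), a positive $n\times n$ matrix $\mathbf A=[a_{ij}]$ with $a_{ji}=1/a_{ij}$. It is consistent if $a_{ij}=\pi_i/\pi_j$ for some positive vector $\boldsymbol\pi$. The eigenvector method takes as weights the positive solution of $\mathbf{Aw}=\lambda\mathbf w$. Here $\lambda\ge n$, with equality exactly for consistent matrices [12].

A weight vector is efficient if its ratios cannot be moved closer to some entry of $\mathbf A$ without moving away from another. Blanquero, Carrizosa and Conde [3] found that the eigenvector can be inefficient. Bozóki [4] showed that arbitrarily small errors along a cycle of $n-1$ alternatives can cause this. On the other hand, efficiency survives one error in a consistent matrix [1]. Ábele-Nagy, Bozóki and Rebák [2] proved that it survives two, and Furtado and Johnson [10] that it survives any errors in a single row and column.

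For three errors the known results are conditions on the error factors. Fernandes and Furtado [7] and Fernandes and Palheira [8] studied errors whose positions form a path, and described the relations among the three factors that guarantee efficiency. The latter paper also has an inefficient example that becomes efficient when an unperturbed alternative is added. For errors forming a triangle, sufficient conditions and inefficient examples are given in [9]. See [5] for a recent survey.

The proof in [2] is divided according to whether each error factor is above or below 1, and its conclusion holds for factors of any size. This suggests a question that does not seem to have been studied. *Given the positions and directions of any number of errors, how large must they be before the eigenvector can become inefficient?* We show that there are only four kinds of answer. Table 1 gives the result for three errors. Its second and third rows have the same positions and differ only in direction. The qualitative facts behind the table overlap with [7–10]. To our knowledge the growth rates, the constants and the classification of arbitrary patterns are new.

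| Pattern of three errors | Threshold for the largest error |
|---|---|
| triangle, in either orientation | $1$ |
| $x\leftarrow u\to y\to v$ | $\sim n/2$ |
| $x\leftarrow u\to y\leftarrow v$ | $\sim 4n^2$ |
| any other | $\infty$ |

*Table 1. An arc $i\to j$ means that $i$ is overrated against $j$. At least one alternative is free of errors.*

Section 2 contains the definitions and an example. Section 3 states the results and outlines their proof, and Section 4 concludes. The complete proofs are in the Appendix.

## 2 Efficiency and patterns of errors

**Definition 1.** A positive vector $\mathbf w$ is *efficient* for $\mathbf A$ if there is no positive $\mathbf w'$ with $|a_{ij}-w'_i/w'_j|\le|a_{ij}-w_i/w_j|$ for all $i,j$ and with strict inequality for some $i,j$.

**Theorem 1** ([3, Corollary 10]). *The vector $\mathbf w$ is efficient if and only if the digraph formed by the pairs $(i,j)$ with $w_i/w_j\ge a_{ij}$ is strongly connected.*

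Equivalently, $\mathbf w$ is inefficient if and only if it has a *cut*: a partition $(X,Y)$ of $\{1,\dots,n\}$ into nonempty sets with
$$a_{xy}w_y>w_x\qquad\text{for all }x\in X,\ y\in Y. \tag{1}$$
From now on $\mathbf w$ is the principal right eigenvector.

**Theorem 2** ([10, Theorem 25]). *If deleting one row and the corresponding column leaves a consistent matrix, then $\mathbf w$ is efficient.*

**Definition 2.** Let $a_{ij}=e_{ij}\pi_i/\pi_j$ be a perturbation of the consistent matrix $[\pi_i/\pi_j]$. Its *pattern* is the digraph with an arc $i\to j$ whenever $e_{ij}>1$. The number $e_{ij}$ is the *error* on this arc.

Any digraph without loops or opposite arcs is a pattern. The eigenvector of $[e_{ij}]$ is $(w_i/\pi_i)$, and it has the same cuts as $\mathbf w$. In the proofs we therefore take $\boldsymbol\pi=(1,\dots,1)$, so that $a_{ij}=e_{ij}$.

**Definition 3.** Let $D$ be a pattern with $m\ge1$ arcs and $k$ nodes, none of them isolated. For $n\ge k$, consider the $n\times n$ perturbations whose pattern is $D$ together with $n-k$ isolated nodes. The *threshold* $\tau_n(D)$ is the infimum of the largest error over those with an inefficient eigenvector. It is $\infty$ if there are none.

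Subgraphs need not be induced.

**Remark 1.** If $D$ contains $D'$, then $\tau_n(D)\le\tau_n(D')$. Indeed, the inequalities (1) are strict, so they survive additional errors close enough to 1.

We use the following terms. A *source* has no incoming arc and a *sink* has no outgoing arc. A *leaf* is incident with exactly one arc. A node is *branching* if at least two arcs leave it. An *in-tree* is a tree with all arcs directed towards a root. It is *exceptional* if some source is adjacent to the root, but not every other node is adjacent to the root.

**Example 1.** The matrix
$$\begin{pmatrix}1&1&4&7\\1&1&7&4\\1/4&1/7&1&3\\1/7&1/4&1/3&1\end{pmatrix}$$
of [2, Example 1] has an inefficient eigenvector, with $X=\{1\}$. Relative to $\boldsymbol\pi=(4,4,1,1)$ its errors are $e_{14}=e_{23}=7/4$ and $e_{34}=3$. The pattern $1\to4\leftarrow3\leftarrow2$ is the smallest exceptional in-tree.

Add a fifth alternative that is compared without error. The eigenvector of $[e_{ij}]$ becomes approximately $(1.109,\,1.171,\,1.194,\,0.757,\,1)$. It is efficient, because $w_i/w_j\ge e_{ij}$ for consecutive pairs in the cyclic order $1,5,4,3,2$. Theorem 3 shows that this would happen for any values of the three errors.

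The classification uses the following digraphs. In each of them the named nodes are distinct.

- A *detour* consists of arcs $u\to x\to y$ and a directed path from $u$ to $y$ that avoids $x$. The smallest detour is the transitive triangle.
- $F$ is $x\leftarrow u\to y\to v$.
- $M$ is $y_1\leftarrow u_1\to x\leftarrow u_2\to y_2$.
- $N$ is $v\to x\leftarrow u\to y$.

Every pattern belongs to exactly one of four cases.

**Case 1:** $D$ contains a directed cycle or a detour.

**Case 2:** $D$ is not in Case 1, and contains $F$ or $M$.

**Case 3:** $D$ is not in Cases 1–2, and contains $N$.

**Case 4:** $D$ is not in Cases 1–3.

**Remark 2.** A branching node with an out-neighbour that is not a leaf gives a transitive triangle, $F$ or $N$. Conversely, detours, $F$, $M$ and $N$ all have such a node. Hence Case 4 consists of the acyclic patterns in which every out-neighbour of a branching node is a leaf.

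## 3 Main result: the threshold is 1, linear, quadratic or infinite

**Theorem 3.** *Let $D$ be a pattern with $k$ nodes, none of them isolated.*

1. *In Case 1, $\tau_n(D)=1$ for every $n>k$.*
2. *In Case 2, $\tau_n(D)/n$ converges to a positive algebraic number. For $D=F$ the limit is $1/2$.*
3. *In Case 3,*
$$\lim_{n\to\infty}\frac{\tau_n(D)}{n^2}=\min\frac{d^-(x)^2}{(d^-(x)-1)^3\,(d^+(u)-1)}, \tag{2}$$
*where the minimum is over the arcs $u\to x$ with out-degree $d^+(u)\ge2$ and in-degree $d^-(x)\ge2$.*
4. *In Case 4, $\tau_n(D)=\infty$ for every $n>k$.*

When every alternative is involved in an error, the list of harmless patterns changes in two ways.

**Theorem 4.** *Let $k\ge4$. Then $\tau_k(D)=\infty$ if and only if $D$ is a directed cycle, or $D$ belongs to Case 4 and is not an exceptional in-tree.*

*Proof of Theorems 3 and 4.* We describe how the lemmas of the Appendix fit together. Each error gives a gain to its tail and a loss to its head, and the eigenvector equation balances these at every node. An arc from $Y$ to $X$ can carry only a small loss. Counting the gains and losses in $X$ gives Proposition 1. This proves part 4 of Theorem 3 and the sufficiency in Theorem 4.

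Lemmas 2a–2g construct inefficient matrices, and Remark 1 transfers them to larger patterns. Part 1 follows from Lemmas 2b and 2c.

In Case 2, Lemmas 2d and 2e give a linear upper bound and Lemma 3b a linear lower bound. Lemma 3e then gives the limit. Its value for $F$ follows from Lemmas 2d and 3c.

In Case 3 every out-neighbour of a branching node is a sink, since there is no $F$ and no transitive triangle. For an arc $u\to x$ in (2), the out-neighbours of $u$ are therefore distinct from the in-neighbours of $x$. Lemma 2f gives the upper bound, and Lemma 3d the matching lower bound.

For the necessity in Theorem 4, suppose that $D$ is neither a directed cycle nor in Case 4. A chord of a directed cycle creates a shorter one. So, by Remark 2, $D$ contains a directed cycle of length less than $k$, a transitive triangle, $F$ or $N$. Lemmas 2b, 2c, 2d and 2f apply with $n=k$. Exceptional in-trees are covered by Lemma 2g. ∎

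Two consequences do not involve limits. They follow from Lemma 3b and Proposition 1, respectively.

**Corollary 1.** *Suppose that a consistent PCM receives $m$ errors, each at most $q$, with no directed cycle and no detour. If $n\ge25m^23^mq$, then the eigenvector is efficient.*

**Corollary 2.** *Suppose that the pattern is acyclic, each alternative is overrated at most once, and at least two alternatives are never overrated. Then the eigenvector is efficient.*

Corollary 2 includes any number of errors in pairwise different rows and columns, a case suggested in the conclusions of [2]. Patterns with two arcs are in Case 4 and are not exceptional, so the theorem of [2] is recovered as well.

## 4 Conclusions

The directions of the errors determine the scale at which the eigenvector method can lose efficiency. With a directed cycle or a detour, and at least one error-free alternative, arbitrarily small errors can suffice. For any other fixed pattern, bounded errors become harmless once there are enough error-free alternatives. The errors needed for inefficiency then grow like $n$ or like $n^2$, if they exist at all.

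We have not tried to optimize the constant in Corollary 1, and we have no general formula for the limit in Case 2.

**Open problem 1.** Is there a combinatorial description of $\lim\tau_n(D)/n$ in Case 2?

## References

[1] K. Ábele-Nagy, S. Bozóki. Efficiency analysis of simple perturbed pairwise comparison matrices. *Fundamenta Informaticae* 144 (2016), 279–289.

[2] K. Ábele-Nagy, S. Bozóki, Ö. Rebák. Efficiency analysis of double perturbed pairwise comparison matrices. *Journal of the Operational Research Society* 69 (2018), 707–713. arXiv:1602.07137.

[3] R. Blanquero, E. Carrizosa, E. Conde. Inferring efficient weights from pairwise comparison matrices. *Mathematical Methods of Operations Research* 64 (2006), 271–284.

[4] S. Bozóki. Inefficient weights from pairwise comparison matrices with arbitrarily small inconsistency. *Optimization* 63 (2014), 1893–1901.

[5] S. Bozóki, L. Csató. Theoretical properties of the eigenvector method. arXiv:2603.24274 (2026).

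[6] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[7] R. Fernandes, S. Furtado. Efficiency of the principal eigenvector of some triple perturbed consistent matrices. *European Journal of Operational Research* 298 (2022), 1007–1015.

[8] R. Fernandes, S. Palheira. Triple perturbed consistent matrix and the efficiency of its principal right eigenvector. *International Journal of Approximate Reasoning* 170 (2024), 109204.

[9] S. Furtado, C. R. Johnson. Efficient vectors for block perturbed consistent matrices. *SIAM Journal on Matrix Analysis and Applications* 45 (2024), 601–618. arXiv:2305.06479.

[10] S. Furtado, C. R. Johnson. Efficiency analysis for the Perron vector of a reciprocal matrix. *Applied Mathematics and Computation* 480 (2024), 128913. arXiv:2404.13713.

[11] P. T. Harker. Alternative modes of questioning in the analytic hierarchy process. *Mathematical Modelling* 9 (1987), 353–360.

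[12] T. L. Saaty. A scaling method for priorities in hierarchical structures. *Journal of Mathematical Psychology* 15 (1977), 234–281.

Statement numbers in [2], [9] and [10] refer to the arXiv versions.

## Appendix

Normalize the eigenvector by $\sum_iw_i=\lambda$, and put $z_i=\lambda(w_i-1)$. For an arc $u\to v$ define its *gain* and its *loss* by
$$g_{uv}=(a_{uv}-1)w_v,\qquad \ell_{uv}=(1-1/a_{uv})w_u .$$
Let $G_i$ be the total gain of the arcs leaving $i$, and $L_i$ the total loss of the arcs entering $i$. The eigenvector equation becomes
$$z_i=\sum_j(a_{ij}-1)w_j=G_i-L_i. \tag{3}$$
For a perturbed $3\times3$ block, these equations appear in the proof of [9, Theorem 21]. Sources have $z_i\ge0$, sinks have $z_i\le0$, and isolated nodes have weight 1.

Call the arc $u\to v$ *weak* if $a_{uv}w_v<w_u$. Since $g_{uv}/\ell_{uv}=a_{uv}w_v/w_u$,
$$u\to v\text{ is weak}\iff g_{uv}<\ell_{uv}\iff \ell_{uv}<w_u-w_v=\frac{z_u-z_v}{\lambda}. \tag{4}$$
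Given a cut $(X,Y)$, an arc from $Y$ to $X$ is a *back arc*. Condition (1) implies:

**(C1)** If $x\in X$, $y\in Y$ and $x\to y$ is not an arc, then $z_x<z_y$.

**(C2)** Every back arc is weak.

The subgraph of the pattern induced by a set $U$ is denoted by $D[U]$.

### Patterns that guarantee efficiency

**Lemma 1a.** *If $u\to v$ is weak and $u$ is not branching, then*
$$z_u\le g_{uv}<\ell_{uv}<\frac{-z_v}{\lambda-1}.$$
*If a node has incoming arcs, they cannot all be weak arcs with non-branching tails.*

*Proof.* The first two inequalities follow from (3) and (4). Then $\lambda\ell_{uv}<z_u-z_v<\ell_{uv}-z_v$ gives the third. If all arcs entering $v$ were of this kind, we would have $0<-z_v\le L_v<(n-1)(-z_v)/(\lambda-1)\le-z_v$. ∎

**Lemma 1b.** *Suppose that all out-neighbours of $u$ are leaves, and let $f$ be one with the smallest $z_f$. Then $u\to f$ is not weak.*

*Proof.* Each out-neighbour $j$ has $z_j=-\ell_{uj}$. By (4), $u\to j$ is weak exactly when $\ell_{uj}<z_u/(\lambda-1)$. The arc $u\to f$ has the largest loss, so if it is weak, all arcs leaving $u$ are weak. Then $0<z_u\le G_u<(n-1)z_u/(\lambda-1)\le z_u$, which is impossible. ∎

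**Proposition 1.** *Let $D$ be the pattern on all $n$ nodes. Suppose that $D$ has no directed cycle of length less than $n$, that all out-neighbours of branching nodes are leaves, and that $D$ is not an exceptional in-tree. Then $\mathbf w$ is efficient.*

*Proof.* By Theorem 2 we may assume that $D$ is not a star on all $n$ nodes. Suppose that $(X,Y)$ is a cut. Both $D[X]$ and $D[Y]$ are acyclic.

*Step 1: no back arc has a branching tail.* Suppose that a branching node $u\in Y$ has an out-neighbour in $X$. By (C1), its out-neighbour with the smallest $z$ lies in $X$. The arc to it is weak by (C2), contrary to Lemma 1b.

By Lemma 1a it follows that every source of $D[X]$ is a source of $D$, and so has $z\ge0$.

*Step 2: no arc from $X$ to $Y$ has a branching tail.* Suppose that $u\to f$ is such an arc. As $f$ is a leaf, (C1) gives $z_x<z_f<0$ for all $x\in X\setminus\{u\}$. Hence $u$ is the only source of $D[X]$, and it is a source of $D$. The component of $u$ is therefore a star containing $X$. There is another component. It lies in $Y$ and has a sink $y$. Then $z_y\le0<z_u$ contradicts (C1).

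*Step 3: the number $\mu=\max_{x\in X}(-z_x)$ is positive.* Otherwise there is no back arc, by Step 1 and Lemma 1a. Any sink $y$ of $D[Y]$ is then a sink of $D$, so $z_y\le0$. By (C1), $x\to y$ is an arc for every $x\in X$. By Step 2 it is the only arc leaving $x$. Thus $y$ is the only sink of $D$, and the nodes of $X$ are sources.

Having a sink, $D$ has no cycle of length $n$. Having only one sink, it has no branching node. So $D$ is an in-tree with a source adjacent to the root. It is a star or it is exceptional, and both were excluded.

*Step 4: counting.* Put $\eta=\mu/(\lambda-1)$. A sink $y_0$ of $D[Y]$ is a sink of $D$ or the tail of a back arc. In both cases $z_{y_0}<\eta$, using Lemma 1a in the second. By (C1),
$$z_v<\eta\quad\text{for every }v\in X\text{ with no arc into }Y. \tag{5}$$
Sum (3) over $X$. The arcs that are not weak have $g\ge\ell$, so
$$0\le\sum_{v\in X}z_v-\sum_{X\to Y}g+\sum_{\text{weak arcs in }X}(\ell-g)+\sum_{Y\to X}\ell. \tag{6}$$
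Charge each term $z_v$ to $v$. Charge the term of an arc to its tail if the tail is not branching, and to its head otherwise. By Steps 1 and 2, the latter happens only for weak arcs inside $X$, and the head is then a leaf. Each node receives at most one arc term, and its total charge is less than $\eta$:

- A node of $Y$ receives $0$, or $\ell<\eta$ by Lemma 1a.
- A node of $X$ with no arc term receives $z_v<\eta$, by (5).
- The tail of an arc from $X$ to $Y$ receives $z_v-g\le0$.
- The non-branching tail of a weak arc in $X$ receives $z_v+\ell-g\le\ell<\eta$, by Lemma 1a.
- A leaf charged as a head receives $z_v+\ell-g=-g<0$.

Let $x\in X$ have $z_x=-\mu$. By (4) it is not the tail of a weak arc in $X$. By Step 2 and Lemma 1b it is not charged as a head. So its charge is at most $-\mu$. The right side of (6) is therefore less than $-\mu+(n-1)\eta\le0$, a contradiction. ∎

### Inefficient matrices

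Most of the constructions use Harker's treatment of missing entries [11]. Fix a node $x$ that is not adjacent to all other nodes, and give positive values to the entries on the arcs not incident with $x$. For each neighbour $j$ of $x$, put $0$ in positions $(x,j)$ and $(j,x)$, and add 1 to the diagonal entries $(x,x)$ and $(j,j)$.

The resulting matrix is nonnegative and irreducible, so its Perron pair $(\lambda,\mathbf w)$ depends smoothly on the given values. This is also the Perron pair of the PCM completed by $a_{xj}=w_x/w_j$ for the neighbours $j$. We call this PCM *tied at $x$*. Each arc $i\to j$ incident with $x$ enters (3) with $g_{ij}=\ell_{ij}=w_i-w_j$.

**Lemma 2a.** *Let $\mathbf A$ be tied at $x$, with all given values greater than 1. Suppose that $w_j<w_x$ for the out-neighbours $j$ of $x$, and $w_j>w_x$ for all other $j\ne x$. Then $\tau_n(D)\le\max a_{ij}$.*

*Proof.* For each neighbour $j$, add $\beta$ to entry $(x,x)$ and $1/\beta$ to entry $(j,j)$, instead of 1. Complete the matrix by $a_{xj}=\beta w_x/w_j$, using the new Perron vector. For $\beta>1$ close to 1 the pattern is $D$, and $a_{xj}w_j>w_x$ for all $j\ne x$. Thus $X=\{x\}$ gives a cut. Let $\beta\to1$. ∎

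**Lemma 2b.** *A directed cycle with fewer than $n$ nodes has $\tau_n=1$.*

*Proof.* As in [4], put the same error $q>1$ on every arc. By symmetry the nodes of the cycle have a common weight $c$, and $\lambda(c-1)=(q+1/q-2)c>0$. The isolated nodes have weight 1, so they form the set $X$ of a cut. ∎

**Lemma 2c.** *A detour with fewer than $n$ nodes has $\tau_n=1$.*

*Proof.* Let the path be $u=v_0\to\dots\to v_r=y$. Put $1+t_i$ on its $i$th arc and tie at $x$. At $\mathbf t=\mathbf 0$ all weights are 1. By (3),
$$z_{v_i}=t_{i+1}-t_i+O(\|\mathbf t\|^2)\qquad(0<i<r).$$
The implicit function theorem gives a smooth curve $t_i=t+O(t^2)$, for $t$ near 0, along which all these $z_{v_i}$ vanish.

Since $\lambda\ge n$ for both signs of $t$, we have $\lambda=n+O(t^2)$. For small $t>0$, the path and an isolated node form a cycle whose entries have product greater than 1. So the matrix is inconsistent and $\lambda>n$. Row $x$ reads $(\lambda-3)w_x=n-3$. Hence $w_x<1$ and $w_x=1-O(t^2)$. Rows $u$ and $y$ give
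$$w_u=1+\frac t{n-1}+O(t^2),\qquad w_y=1-\frac t{n-1}+O(t^2).$$
Thus $w_y<w_x<1<w_u$, and all other weights are 1. Apply Lemma 2a and let $t\to0$. ∎

**Lemma 2d.** *For $n\ge4$ we have $\tau_n(F)\le8n+25$. Moreover, $\limsup\tau_n(F)/n\le1/2$.*

*Proof.* Put $a_{uy}=q\ge1$ and $a_{yv}=p\in(1,4]$, and tie at $x$. With $s=w_u-1$, rows $x$ and $u$ give
$$1-w_x=\frac s{\lambda-1},\qquad (q-1)w_y=s\lambda\,\frac{\lambda-2}{\lambda-1}.$$
So $s=0$ at $q=1$, and $s>0$ for $q>1$. As long as $s\le2$, (3) gives $|z_y|<3$. Then $1/4<w_y<7/4$ and $\lambda=\sum w_i\le n+3$, so $q<8n+25$. By continuity, every $s\in(0,2]$ is attained at some $q<8n+25$. At that point the tied error $w_u/w_x$ is at most 9, and
$$z_x<-s,\qquad z_y>(p-1)w_v-(1+s),\qquad z_v=-(1-1/p)w_y .$$
Lemma 2a applies as soon as $z_y,z_v>-s$.

Take $p=4$ and $s=2$. Then $z_v>-21/16$, so $w_v>1/2$ and $z_y>-3/2$. This proves the first claim.

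Now take $p=2+\delta$ and $s=1/2+\delta$ with a small $\delta>0$, and let $n\to\infty$. Then $w_y,w_v\to1$ and $q/n\to s$. Also $z_v\to-(1-1/p)>-s$ and $z_y>\delta-s-o(1)$. Letting $\delta\to0$ proves the second claim. ∎

**Lemma 2e.** *For $n\ge5$ we have $\tau_n(M)\le2n+5$.*

*Proof.* Put $q$ on both arcs $u_i\to y_i$ and tie at $x$. By symmetry we may write $w_{u_i}=1+s$ and $w_{y_i}=w_y$. Then
$$1-w_x=\frac{2s}{\lambda-2},\qquad (q-1)w_y=s\lambda\,\frac{\lambda-3}{\lambda-2}.$$
As long as $s\le1$, we have $z_y>-2$, $w_y>1/2$ and $\lambda\le n+2$, so $q<2n+5$. Hence $s=1$ is attained at some $q<2n+5$. There $z_x<-2<z_y$, and the tied errors are at most 6. Apply Lemma 2a. ∎

For $\Delta\ge2$ and $t\ge1$, let $N_{\Delta,t}$ consist of the arcs $u\to x$, $v_i\to x$ $(1\le i<\Delta)$ and $u\to y_j$ $(1\le j\le t)$. Thus $N=N_{2,1}$.

**Lemma 2f.** *The threshold $\tau_n(N_{\Delta,t})$ is finite for all $n\ge\Delta+t+1$, and*
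$$\limsup\frac{\tau_n(N_{\Delta,t})}{n^2}\le\frac{\Delta^2}{t(\Delta-1)^3}.$$

*Proof.* Put $q$ on all arcs $u\to y_j$ and tie at $x$. Write $w_v$ and $w_y$ for the common weights of the $v_i$ and of the $y_j$. At $q=1$ we have $\lambda=n$. In general $\lambda^3\ge(\mathbf A^3)_{uu}\ge a_{uy_1}a_{y_1v_1}a_{v_1u}=q$. So we can choose $q>1$ with $\lambda=\Delta n/(\Delta-1)$.

Row $x$ reads
$$(\lambda-1-\Delta)w_x=tw_y+n-1-\Delta-t\le n-1-\Delta ,$$
so $w_x<n/\lambda=(\Delta-1)/\Delta$. Rows $v_i$ and $u$ read
$$(\lambda-1)(w_v-1)=1-w_x,\qquad(\lambda-1)(w_u-1)=t(q-1)w_y+1-w_x .$$
Hence $w_u,w_v>1$, and
$$-z_x=w_u+(\Delta-1)w_v-\Delta w_x>w_u>(1-1/q)w_u=-z_y .$$
So Lemma 2a applies.

Let $n\to\infty$. From $\sum w_i=\lambda$ we get $w_u=\lambda-n+O(1)\sim\lambda/\Delta$. Thus $t(q-1)w_y\sim\lambda^2/\Delta$. It follows that $q\to\infty$, that $w_y\to1-1/\Delta$, and that
$$q\sim\frac{\lambda^2}{t(\Delta-1)}=\frac{\Delta^2n^2}{t(\Delta-1)^3}.$$
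Since $w_x\to1-1/\Delta$, the tied errors are only $O(n)$. ∎

**Lemma 2g.** *An exceptional in-tree on $n$ nodes has $\tau_n<\infty$.*

*Proof.* Let $r$ be the root, $x$ a source adjacent to it, and $b\ge1$ the number of other nodes not adjacent to $r$. Let $a_i$ be the error on the arc leaving $i$. In this proof only, we drop the normalization. We prescribe $w_r=\rho$, $w_x=\theta$, all other weights equal to 1, and $\lambda=1+\sum w_i=n-1+\theta+\rho$.

For $y\ne x,r$ with out-neighbour $y'$, row $y$ requires
$$(a_y-1)w_{y'}=c_y:=1+\sum_{j\to y}(1-1/a_j).$$
Starting from the sources, this defines errors $a_y>1$. The numbers $c_y\ge1$ do not depend on $\rho$ or $\theta$. Row $x$ defines $a_x$ by $(a_x-1)\rho=1-\lambda(1-\theta)$. It remains to satisfy row $r$:
$$\lambda=1+\frac{\theta}{a_x\rho}+\sum_{y\to r,\ y\ne x}\frac1{\rho+c_y}+\frac b\rho .$$
For $\theta=1$ we have $a_x\rho=\rho+1$. The right side is then larger than the left at some small $\rho_0>0$, and smaller at some large $\rho_1$. The same holds for $\theta<1$ close to 1. For such $\theta$ we also have $a_x>1$ and $a_x\rho>\theta$ throughout $[\rho_0,\rho_1]$. A solution $\rho$ exists by continuity, and $X=\{x\}$ gives a cut. ∎

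### Lower bounds for the errors

In Lemmas 3a–3d, $D$ has $m$ arcs, no directed cycle and no detour, and $n>6m3^m$. We consider a matrix with largest error $q$ and a cut $(X,Y)$. At most $2m$ nodes are not isolated. Applying (C1) to an isolated node shows that the cut is of one of two types:

**Type A:** $z_x<0$ for all $x\in X$.

**Type B:** $z_y>0$ for all $y\in Y$.

Let $\nu$ be the maximum of $0$ and the values $z_u$ at the tails of back arcs. Put $\varepsilon=6m\nu/\lambda$.

**Lemma 3a.** *We have $\nu>0$, and every back arc has $g<\ell<\varepsilon$. In Type A, $-z_x\le2m\nu/\lambda$ for all $x\in X$.*

*Proof.* Suppose that $U\subseteq X$ is entered only by back arcs, and that $z_v\le P$ on $U$, where $0\le P\le\nu$. We claim that
$$\mu:=\max_{v\in U}(-z_v)\le4mP+2m\nu/\lambda. \tag{7}$$
We may assume that $\mu>0$. In the sum of (3) over $U$, only weak arcs with head in $U$ contribute negatively. By (4), each has loss less than $(\nu+\mu)/\lambda$. Hence
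$$-\frac{m(\nu+\mu)}\lambda\le\sum_{v\in U}z_v\le-\mu+2mP .$$
As $m/\lambda\le1/2$, this gives (7).

In Type A, take $U=X$ and $P=0$. Then $0<-z_x\le2m\nu/\lambda$ on $X$.

In Type B, a sink of $D[Y]$ has $z>0$, so it is the tail of a back arc. Thus $\nu>0$. Given a back arc $y\to x$, let $U$ consist of the nodes from which $x$ is reachable in $D[X]$, including $x$. An arc $v\to y$ with $v\in U$ would create a detour, or opposite arcs if $v=x$. So (C1) gives $z_v<z_y\le\nu$ on $U$. Now (7) with $P=\nu$ gives $-z_x\le5m\nu$.

In both types, (4) bounds the loss of a back arc by $(\nu+5m\nu)/\lambda\le\varepsilon$. ∎

Fix a back arc $u\to x$ with $z_u=\nu$. Since $G_u\ge\nu$ and $\nu/m>\varepsilon$, there is also an arc
$$u\to y\quad\text{with}\quad y\in Y,\quad g_{uy}\ge\nu/m. \tag{8}$$
In particular, $u$ is branching.

**Lemma 3b.** *We have $w_u-1>1/(24m3^m)$ and $q\ge1+n/(25m^23^m)$.*

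*Proof.* Let $R$ be the set of nodes reachable from $u$ in $D[Y]$, including $u$. Then $z_v>-\varepsilon$ on $R$. This is clear in Type B. In Type A, an arc $x\to v$ with $v\in R$ would create a detour or opposite arcs. So (C1) and Lemma 3a give $z_v>z_x>-\varepsilon$.

Suppose that $3^m\varepsilon\le1/4$. As $D$ is acyclic, we can list the arcs with tail in $R$ so that each comes after all listed arcs leaving its head. Let $T_j$ be $\varepsilon$ plus the total gain of the first $j$ arcs. We show by induction that $T_j\le3T_{j-1}$. The induction hypothesis gives $T_{j-1}\le1/4$.

If the $j$th arc is a back arc, its gain is less than $\varepsilon\le T_{j-1}$. Otherwise it is an arc $i\to v$ inside $R$. Then $G_v\le T_{j-1}-\varepsilon$, so
$$\ell_{iv}\le L_v=G_v-z_v\le T_{j-1}\le1/4 .$$
Also $w_i\ge1-\varepsilon/\lambda\ge15/16$ and $w_v\le1+G_v/\lambda\le17/16$. Thus $1-1/a_{iv}\le4/15$, that is, $a_{iv}\le15/11$. Hence
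$$g_{iv}=\ell_{iv}\,a_{iv}w_v/w_i\le2\ell_{iv}\le2T_{j-1},$$
which completes the induction.

It follows that $\nu\le G_u\le3^m\varepsilon=6m3^m\nu/\lambda<\nu$, a contradiction. So $3^m\varepsilon>1/4$. As $w_u-1=\nu/\lambda$, this is the first claim.

At a node of largest weight $W\ge w_u$, (3) gives $\lambda(W-1)\le m(q-1)W$. So $q-1\ge n(1-1/W)/m$, and the second claim follows. ∎

**Lemma 3c.** *We have $\liminf\tau_n(F)/n\ge1/2$.*

*Proof.* Label $F$ as $x\leftarrow u\to y\to v$. Its only branching node is $u$. So $u\in Y$, $z_u=\nu$, and exactly one of $x,y$ lies in $X$.

Suppose that $y\in X$ and $x\in Y$. By (C1), $\ell_{ux}=-z_x<-z_y\le\ell_{uy}$. By (4), $\lambda\ell_{uy}<z_u+\ell_{uy}$. Thus both losses are less than $z_u/(\lambda-1)$, and $u\to x$ is weak too, by (4). Then $z_u=G_u<2z_u/(\lambda-1)$, which is impossible.

So $x\in X$ and $y\in Y$. By Lemma 1a, $y\to v$ is not weak, so $v\in Y$.

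Let $n\to\infty$. We may assume that $q\le n$. Then (3) gives $w_x,w_v<1$, $w_y\le2$ and $w_u\le4$. All losses are therefore bounded, and $w_v\to1$. Put $p=a_{yv}$ and $s=w_u-1$. By Lemma 3b, $s$ is bounded away from 0. Since $u\to x$ is weak,
$$-z_x<\frac{s\lambda}{\lambda-1}=s+o(1),\qquad(a_{uy}-1)w_y=\lambda s-O(1).$$
In particular $a_{uy}\to\infty$. The inequality $z_y>z_x$ now gives
$$(p-1)w_v>(1-1/a_{uy})(1+s)-s-o(1)=1-o(1),$$
so $p\ge2-o(1)$. The inequality $z_v>z_x$ gives $(1-1/p)w_y<s+o(1)$, so $s/w_y\ge1/2-o(1)$. Hence $a_{uy}\ge(1-o(1))\lambda s/w_y\ge(1/2-o(1))n$. ∎

**Lemma 3d.** *In Case 3, $\liminf\tau_n(D)/n^2$ is at least the right side of (2).*

*Proof.* Recall that all out-neighbours of branching nodes are sinks. Take the back arc $u\to x$ and the arc $u\to y$ of (8). Both $x$ and $y$ are sinks. As $z_y<0$, the cut is of Type A. Put
$$\Delta=d^-(x),\qquad t=d^+(u)-1,\qquad h=1-w_x .$$
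By Lemma 3a, $0<h\le2m\nu/\lambda^2$.

*Step 1: all arcs entering $x$ are back arcs.* Otherwise $x$ is reachable in $D[X]$ from a source $v\ne x$ of $D[X]$. Since $z_v<0$, the node $v$ has incoming arcs, and they are back arcs. Their tails are not branching, because $v$ is not a sink. This contradicts Lemma 1a.

*Step 2: comparing the losses of $x$ and $y$.* For each in-neighbour $v$ of $x$ put $\delta_v=\ell_{vx}-\ell_{vy}$, where $\ell_{vy}=0$ if $v\to y$ is not an arc. By (C1), $w_x<w_y$. So $L_x>L_y$, and
$$\sum_{v\to x}\delta_v>0. \tag{9}$$
We have two estimates:
$$\delta_v<\frac{w_v}{a_{vy}}-(1-h)\quad\text{if }v\to y,\qquad\qquad \delta_v<\frac{\lambda h}{\lambda-2}\quad\text{if }v\ne u. \tag{10}$$
The first follows from $\ell_{vx}<w_v-w_x$. The second follows from Lemma 1a if $v$ is not branching.

If $v\ne u$ is branching, its out-neighbours are exactly $x$ and $y$, because $D$ contains no $M$. If $v\to y$ is not weak, then $\ell_{vy}\ge w_v-w_y>w_v-1$, so $\delta_v<h$. If it is weak, both gains at $v$ are less than $w_v-w_x$. Then
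$$\lambda(w_v-w_x)=z_v+\lambda h<2(w_v-w_x)+\lambda h ,$$
so $\delta_v<w_v-w_x<\lambda h/(\lambda-2)$. This proves (10).

*Step 3: the weight of $u$ is of order $\lambda$.* By (8) and $w_y<1$, we have $a_{uy}\ge1+\nu/m$. So
$$\frac{w_u}{a_{uy}}\le\theta:=\frac{1+\nu/\lambda}{1+\nu/m}.$$
In (9), use the first estimate of (10) for $u$ and the second for the other nodes. This gives
$$\Bigl(1-\frac m\lambda\Bigr)\frac{\nu}{m+\nu}=1-\theta<2\Delta h\le\frac{4m^2\nu}{\lambda^2}.$$
Therefore $m+\nu>\lambda^2/(8m^2)$. As $n\to\infty$, it follows that $\theta\to0$ and that $w_u/\lambda$ is bounded away from 0.

*Step 4: the constant.* Take any sequence of inefficient matrices with $n\to\infty$ along which $q/n^2$ has a finite limit. Pass to a subsequence on which $u,x,y$ are fixed and $w_v/\lambda$ converges for each in-neighbour $v$ of $x$. Call $v$ *heavy* if this limit is positive. By Step 3, $u$ is heavy and $w_u/a_{uy}\to0$.

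Any other heavy node $v$ is branching, by Lemma 1a. It satisfies
$$a_{vy}>g_{vy}\ge z_v-g_{vx}>(\lambda-1)w_v-\lambda ,$$
so $w_v/a_{vy}\to0$ as well. If there are $j$ heavy nodes, (9) and (10) give
$$0<-j(1-h)+(\Delta-j)h+o(1),$$
that is, $h\ge j/\Delta-o(1)$. By Step 1 and the choice of $u$,
$$\lambda h=L_x<\sum_{v\to x}w_v\le jw_u+o(\lambda).$$
Hence $\omega:=w_u/\lambda\ge1/\Delta-o(1)$.

Let $f\ne x$ be an out-neighbour of $u$. It is a sink, so $w_f\le1-(1-1/a_{uf})\omega$. This gives $g_{uf}\le q(1-\omega)+1$. Also $g_{ux}<w_u$. Row $u$ therefore gives
$$\lambda(w_u-1)<w_u+t\bigl(q(1-\omega)+1\bigr),$$
so $tq(1-\omega)\ge(1-o(1))\lambda^2\omega$. Finally, $\lambda(1-\omega)=\sum_{i\ne u}w_i\ge n-2m$. Together these yield
$$\frac q{n^2}\ge(1-o(1))\,\frac{\omega}{t(1-\omega)^3}.$$
The function $\omega/(1-\omega)^3$ is increasing on $(0,1)$ and unbounded near 1. Since $q/n^2$ has a finite limit, $\Delta\ge2$, and the limit is at least $\Delta^2/(t(\Delta-1)^3)$. This is one of the terms in (2). ∎

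**Lemma 3e.** *In Case 2, $\tau_n(D)/n$ converges to a positive algebraic number.*

*Proof.* We use two standard facts [6, Chapters 2 and 3]. First, a set defined by a first-order formula in polynomial inequalities with rational coefficients is semialgebraic over $\mathbb Q$ (the Tarski–Seidenberg theorem). Second, a semialgebraic function of one real variable is eventually monotone.

By (C1), all isolated nodes lie on the same side of a cut. In (1) they can be represented by a single node of weight 1. The existence of an inefficient matrix with errors at most $q$ is thus equivalent to the solvability of the following system:

- the $m$ errors lie in $(1,q]$, and $w_1,\dots,w_k>0$;
- equation (3) holds at the $k$ nodes of $D$, with $\lambda=n-k+\sum_{i\le k}w_i$;
- condition (1) holds for some partition of the $k+1$ nodes.

Here $n$ occurs only as a coefficient, so we may let it be real. Hence $\tau_n(D)/n$ agrees at all large integers with a function that is semialgebraic over $\mathbb Q$. It is eventually monotone, and it lies between two positive constants by Lemmas 2d, 2e and 3b. So it has a positive finite limit. This limit is a single point definable over $\mathbb Q$, and is therefore algebraic. ∎
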